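\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb{R}}
\def\est{\textnormal{est}}
\def\obs{\textnormal{obs}}
\def\W{\mathrm{W}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{An Elementary Proof of MDS Stability under\\ Nystr\"{o}m Completion of Wasserstein Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Rana, Tasissa, Cai, Gavriyelov and Hamm that multidimensional scaling (MDS) is stable when a squared distance matrix is completed from a few noisy columns. The proof consists of two matrix identities and one trace estimate. It needs no matrix concentration inequality and no perturbation theory for pseudoinverses. The original paper identifies the exact and the observed versions of the block that the Nystr\"{o}m method inverts. For the exact block we prove the full statement, with a smaller error bound and one hypothesis fewer. For a noisy block we show that the statement is false, and that the same proof restores it once small singular values are discarded, by a rule that does not use the noise level.
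\end{abstract}

\section{Introduction}
\label{sec:intro}

A collection of probability measures can be embedded in $\R^d$ by applying MDS to their squared Wasserstein distances \cite{wang,wassmap}. Each distance requires solving a transport problem, so one would like to compute few of them. Rana et al.\ \cite{rana} compute a random set of columns and fill in the rest by the Nystr\"{o}m method \cite{williams}. Their main result \cite[Theorem 3.1]{rana} bounds the error of the resulting embedding by a multiple of the error in the computed columns.

Their proof combines four outside results. The first is a perturbation bound for MDS \cite{cloninger}, which rests on the Procrustes theorem of Arias-Castro, Javanmard and Pelletier \cite{arias}. The second is an exact recovery theorem for the Nystr\"{o}m method \cite{talwalkar}. The third is a perturbation bound for CUR decompositions \cite{hammhuang}, which uses Stewart's perturbation theory for pseudoinverses. The fourth is Tropp's row sampling lemma \cite{tropp}, which uses the matrix Chernoff inequality and a comparison between sampling with and without replacement.

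The purpose of this paper is to prove the theorem without any of these results. The embedding error solves a Sylvester equation, and we test that equation on one pair of singular vectors. The completion error is a sum of two explicit terms. For the sampling, we track the total amount by which the eigenvalues of a Gram matrix fall short of a target, and show that each new column removes a fixed fraction of this shortfall on average. Beyond basic linear algebra, we use only the inequalities of Weyl and Markov.

The statement itself needs care. The block to be inverted is described in \cite{rana} both as a submatrix of the true distance matrix and as a submatrix of the noisy columns. Under the first description we prove the theorem in full. Under the second, with no truncation, it is false (Section \ref{sec:counter}), so we cannot prove that version. We prove instead that it holds, with no added hypothesis, after a thresholding step is put into the algorithm.

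\section{Technical background}

\subsection{Optimal transport and MDS}
Let $\mu_1,\dots,\mu_N\in\W_2(\R^n)$, not all equal, and let $D_{ij}=\W_2(\mu_i,\mu_j)^2$. As in \cite{rana}, we assume that $D_{ij}=\|y_i-y_j\|^2$ for some $y_1,\dots,y_N\in\R^d$. Nothing else about optimal transport is used. We take the $y_i$ to have mean zero and collect them as the columns of $Y\in\R^{d\times N}$. Expanding the squares gives
\[
\rank D\le\rank Y+2,\qquad -\tfrac12HDH=Y^\top Y,\qquad\text{where } H=\Id-\tfrac1N\mathbf1\mathbf1^\top .
\]
Given a symmetric estimate $D_\est$, MDS takes $d$ orthonormal eigenvectors $u_k$ of $B=-\frac12HD_\est H$ whose eigenvalues $\theta_k$ are largest in modulus. It returns the matrix $Z\in\R^{d\times N}$ with rows $|\theta_k|^{1/2}u_k^\top$. This is the truncated SVD convention of \cite{rana}, with the usual square root. Our arguments apply unchanged if MDS keeps the positive parts of the $d$ largest eigenvalues instead.

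To compare $Z$ with $Y$ we use the standard Procrustes alignment, as Tu et al.\ \cite[Lemma 5.4]{tu} do for the Frobenius norm. The use of a Sylvester equation follows the classical perturbation argument for matrix square roots; see \cite{schmitt}.

\subsection{Nystr\"{o}m method}
\label{sec:nystrom}
For a set $I\subset[N]$ of $m$ indices and an error matrix $E\in\R^{N\times m}$, put
\[
C=D(:,I),\qquad A=D(I,I),\qquad C_\obs=C+E,\qquad A_\obs=C_\obs(I,:).
\]
The Nystr\"{o}m completion with core $U$ is $C_\obs U^\dagger C_\obs^\top$. (The dagger appears in \cite[Section 2.3]{rana}, and we treat its absence from Section 3 of that paper as a misprint.) The text of \cite{rana} sets $U=A_\obs=A$, and its pseudocode sets $U=A_\obs$. The two blocks agree exactly when $E(I,:)=0$.

Discarding the small singular values of a noisy core goes back to Goreinov, Tyrtyshnikov and Zamarashkin \cite{gtz}. For a threshold at the noise level, completion bounds of the same order as ours are known \cite{chiu,osinsky,hammhuang}; see also \cite{park,bmr} for recent analyses of truncated cores. Our derivation uses a principle familiar from frame approximation \cite{az}: if a linear system has a good approximate solution of moderate norm, then the truncated SVD finds one. Chiu and Demanet \cite{chiu} point out the drawback of having to know the noise level. We avoid it because our proof needs only an upper bound on the threshold and a bound on $\|C_\obs U^\dagger\|$, which is observable.

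\subsection{Random sampling}
Write $D=V\Lambda V^\top$, where $r=\rank D$, the matrix $V\in\R^{N\times r}$ has orthonormal columns, and $\Lambda$ is diagonal and invertible. Let $v_i^\top$ be the rows of $V$. The incoherence of $D$ is $\nu=\sqrt{N/r}\,\max_i\|v_i\|\ge1$. We need a lower bound on the least eigenvalue of $\sum_{i\in I}v_iv_i^\top$. Following a spectral potential through rank-one updates is an idea of Batson, Spielman and Srivastava \cite{bss}, applied to random vectors by Srivastava and Vershynin \cite{sv}. They use a resolvent and a moving barrier. Here the trace of a positive part, at a fixed level, is enough.

\vspace{0.08in}
\noindent\textbf{Notations} The norm $\|\cdot\|$ is the spectral or Euclidean norm, and $M_I=M(I,:)$. The matrix $[M]_\tau$ is obtained from $M$ by replacing all singular values $\le\tau$ with zero. For symmetric $M$, the matrix $M_+$ is obtained by replacing all negative eigenvalues with zero. By Weyl's inequality we mean that adding $F$ to $M$ moves each ordered singular value by at most $\|F\|$, and likewise each ordered eigenvalue when both matrices are symmetric.

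\section{Algorithms}

Algorithm \ref{alg:Nystrom} has two versions. Version (a) is the untruncated method of \cite{rana} with $U=D(I,I)$. Version (b) uses only the noisy columns. It agrees with the pseudocode of \cite{rana} whenever $\|C_\obs A_\obs^\dagger\|\le\sqrt{N/(d+2)}$, and otherwise discards the smallest singular values of the core until this inequality holds. The least threshold in the algorithm exists because $\tau\mapsto[A_\obs]_\tau$ is a right-continuous step function that is eventually zero. The symmetrization has no effect when the core is symmetric.

\begin{algorithm}[h!]
\textbf{Input:} Measures $\{\mu_i\}_{i=1}^N$, dimension $d$, sample size $m\le N$

Choose a uniformly random $m$-element set $I\subset[N]$ and compute $C_\obs$

Version (a): $U=A$

Version (b): $U=[A_\obs]_\tau$ for the least $\tau\ge0$ with $\|C_\obs[A_\obs]_\tau^\dagger\|\le\sqrt{N/(d+2)}$

Symmetrize $C_\obs U^\dagger C_\obs^\top$ and set its diagonal to zero

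\textbf{Output:} The resulting matrix $D_\est$
\caption{Nystr\"{o}m completion}\label{alg:Nystrom}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $D_{ij}=\W_2(\mu_i,\mu_j)^2=\|y_i-y_j\|^2$ have incoherence $\nu$, let $\delta\in(0,1)$, and let
\[
m\ \ge\ 72\,\nu^2(d+2)\log\frac{2(d+2)}{\delta}.
\]
With probability at least $1-\delta$, the following holds for all $E$ with $\|E\|\le\sigma_{d+2}(D)/3$. For either version of Algorithm \ref{alg:Nystrom}, the MDS embedding $Z$ of $D_\est$ satisfies
\begin{equation}\label{eq:main}
\min_{Q\in O(d)}\|Z-QY\|\ \le\ \frac{7N}{d+2}\,\|Y^\dagger\|\,\|E\|.
\end{equation}
In version (b) one may also take $\tau=\|E\|$, and the restriction on $\|E\|$ can be dropped if $\rank Y=d$.
\end{theorem}

For comparison, \cite[Theorem 3.1]{rana} takes $m\gtrsim\lambda\nu^2(d+2)\max\{\log(d+2),\log(1/\delta)\}$ for a parameter $\lambda>0$. It assumes both $\|E\|\le\sigma_{d+2}(D)/3$ and $\|Y^\dagger\|\|E\|^{1/2}\le1/\sqrt2$. It asserts \eqref{eq:main} with $7N/(d+2)$ replaced by
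\[
(1+\sqrt2)\left(\frac{5N}{(d+2)(1-\delta)}+3\sqrt{\frac{N}{(d+2)(1-\delta)}}+2\right)>\frac{12N}{d+2},
\]
with probability at least $1-\max\{re^{-\lambda\varphi},\delta\}$, where $\varphi=\delta+(1-\delta)\log(1-\delta)<1$. This probability bound is at most $1-\delta$. Since $D\ne0$ has zero trace, $r\ge2$, and so the assertion is vacuous unless $\lambda>\log2$. For such $\lambda$, that sampling condition implies ours with an absolute constant in $\gtrsim$. Theorem \ref{thm:main} therefore gives the stated error bound and probability for all $\lambda$ and $\delta$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eps=\|E\|$ and $\kappa=\frac13\sqrt{N/(d+2)}$. We prove three statements:
\begin{align}
\min_{Q\in O(d)}\|Z-QY\|&\le3\|Y^\dagger\|\,\|D_\est-D\| &&\text{if }\rank Y=d,\label{eq:one}\\
\|D_\est-D\|&\le20\kappa^2\eps &&\text{if }\sigma_r(V_I)\ge1/\kappa,\label{eq:two}\\
\sigma_r(V_I)&\ge1/\kappa &&\text{with probability at least }1-\delta.\label{eq:three}
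\end{align}
Since $60\kappa^2\le7N/(d+2)$, they give the theorem when $\rank Y=d$. If $\rank Y<d$, then $\sigma_{d+2}(D)=0$ and so $E=0$. In that case \eqref{eq:two} gives $Z^\top Z=Y^\top Y$, whence $Z=QY$ for some $Q\in O(d)$.

\medskip
\noindent\emph{Step 1: embedding.}
Let $\beta=\frac12\|D_\est-D\|$, so that $\|B-Y^\top Y\|\le\beta$. By Weyl's inequality, all eigenvalues of $B$ are at least $-\beta$, and at most $d$ of them exceed $\beta$. Passing from $B$ to $Z^\top Z$ thus keeps the eigenvectors and moves each eigenvalue by at most $2\beta$. Hence $\Delta=Z^\top Z-Y^\top Y$ has norm at most $3\beta$.

By the polar decomposition, after replacing $Y$ with some $QY$ we may assume that $ZY^\top$ is symmetric and positive semidefinite. Let $S=Z+Y$ and $G=Z-Y$. Then $SG^\top=GS^\top$ and $S^\top G+G^\top S=2\Delta$, so
\[
SS^\top G+GS^\top S=2S\Delta .
\]
Choose unit vectors $u,w$ with $Gw=\|G\|u$ and $G^\top u=\|G\|w$. Multiplying by $u^\top$ on the left and $w$ on the right gives
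\[
\|G\|\left(\|S^\top u\|^2+\|Sw\|^2\right)\le2\|S^\top u\|\,\|\Delta\|.
\]
Since $SS^\top=ZZ^\top+2ZY^\top+YY^\top\succeq YY^\top$, we have $\|S^\top u\|\ge1/\|Y^\dagger\|$. Therefore $\|G\|\le2\|Y^\dagger\|\|\Delta\|$, which proves \eqref{eq:one}.

\medskip
\noindent\emph{Step 2: completion.}
Suppose that $\sigma_r(V_I)\ge1/\kappa$, which forces $\kappa\ge1$. The matrix $\Phi=VV_I^\dagger$ satisfies $\|\Phi\|\le\kappa$ and $\Phi V_I=V$. Hence $C=\Phi A$ and $D=C\Phi^\top$. With $X=C_\obs U^\dagger$, it follows that
\begin{equation}\label{eq:identity}
C_\obs U^\dagger C_\obs^\top-D=(XA-C)\Phi^\top+XE^\top .
\end{equation}
Since $D$ is symmetric with zero diagonal, symmetrizing does not increase the error, and resetting the diagonal at most doubles it. So it suffices to bound the norm of \eqref{eq:identity} by $10\kappa^2\eps$.

In version (a), $A^\dagger=(V_I^\dagger)^\top\Lambda^{-1}V_I^\dagger$ has norm at most $\kappa^2/\sigma_r(D)$. Thus $X=\Phi AA^\dagger+EA^\dagger$ has norm at most $\kappa+\kappa^2/3$, and $XA-C=EA^\dagger A$ has norm at most $\eps$. The norm of \eqref{eq:identity} is then at most $3\kappa^2\eps$.

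In version (b), write $C_\obs=\Phi A_\obs+F$, where $F=E-\Phi E_I$ has norm at most $2\kappa\eps$. Then
\[
\|C_\obs[A_\obs]_\eps^\dagger\|\le\kappa\,\|A_\obs[A_\obs]_\eps^\dagger\|+2\kappa\eps\,\|[A_\obs]_\eps^\dagger\|\le3\kappa ,
\]
so the threshold $\eps$ passes the test in the algorithm. For either choice of $\tau$ we therefore have $\tau\le\eps$ and $\|X\|\le3\kappa$. The orthogonal projection $\Pi=\Id-U^\dagger A_\obs$ onto the discarded right singular vectors satisfies $\|A_\obs\Pi\|\le\tau$, and so $\|C_\obs\Pi\|\le\kappa\tau+2\kappa\eps\le3\kappa\eps$. Consequently
\[
XA-C=E-XE_I-C_\obs\Pi
\]
has norm at most $7\kappa\eps$. The norm of \eqref{eq:identity} is at most $7\kappa^2\eps+3\kappa\eps\le10\kappa^2\eps$, whatever the size of $\eps$. This proves \eqref{eq:two}.

\medskip
\noindent\emph{Step 3: sampling.}
Let $L=18\nu^2(d+2)/N$. Then $\|v_i\|^2\le L$ for all $i$. Also $N\ge m\ge4NL\log(2(d+2)/\delta)$, so $L\le\frac12$. Draw the elements of $I$ one at a time. Let $\Sigma_t$ be the sum of $v_iv_i^\top$ over the first $t$ of them, and define the shortfall
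\[
R_t=(L\,\Id-\Sigma_t)_+,\qquad\text{so that}\quad 0\preceq R_t\preceq L\,\Id .
\]
Let $v$ be the next vector drawn, let $P$ be the orthogonal projection onto the range of $R_{t+1}$, and let $P^\perp=\Id-P$. Then
\[
\tr R_{t+1}=\tr\big(P(L\,\Id-\Sigma_t)\big)-\|Pv\|^2\le\tr R_t-\tr(P^\perp R_t)-\|Pv\|^2 .
\]
On the other hand, since $\|R_t^{1/2}P^\perp\|_F^2=\tr(P^\perp R_t)$,
\[
v^\top R_tv\le2\|R_t^{1/2}P^\perp v\|^2+2\|R_t^{1/2}Pv\|^2\le2L\big(\tr(P^\perp R_t)+\|Pv\|^2\big).
\]
So the draw lowers the trace of the shortfall by at least $v^\top R_tv/(2L)$.

We have $\sum_{i=1}^Nv_iv_i^\top=\Id$, and $R_t$ is supported on the eigenspaces of $\Sigma_t$ with eigenvalue below $L\le\frac12$. Hence
\[
\sum_{i\text{ not yet drawn}}v_i^\top R_tv_i=\tr\big(R_t(\Id-\Sigma_t)\big)\ge\tfrac12\tr R_t .
\]
Each of these indices comes next with probability at least $1/N$, so $\mathbb E\tr R_{t+1}\le(1-\frac1{4NL})\,\mathbb E\tr R_t$. As $\tr R_0=rL$, Markov's inequality gives
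\[
\mathbb P\big(\tr R_m>L/2\big)\le2re^{-m/(4NL)}\le\delta .
\]
Outside this event, every eigenvalue of $\Sigma_m=V_I^\top V_I$ is at least $L/2\ge1/\kappa^2$. This proves \eqref{eq:three}.
\end{proof}

Two special cases are worth recording. For $E=0$, the theorem says that $\mathcal O(\nu^2(d+2)\log((d+2)/\delta))$ columns recover $Y$ exactly up to an orthogonal map, with no truncation. If $\sigma_r(A)>2\|E\|$, then by Weyl's inequality $[A_\obs]_{\|E\|}$ is the best rank-$r$ approximation of $A_\obs$, so the theorem covers that core too. This includes the setting of the CUR bound invoked in \cite{rana}, namely \cite[Remark 4.7]{hammhuang}, which concerns the rank-$r$ core and requires at least $\sigma_r(A)>4\|E\|$.

\section{A counterexample}
\label{sec:counter}

This section is not used in the proof above. It explains why version (b) needs its threshold. Unregularized cores are known to be unreliable for matrices that are not positive semidefinite \cite{chiu,nakatsukasa}. We show that failure can be typical under all the hypotheses of \cite[Theorem 3.1]{rana}, with noise fixed before the columns are drawn.

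\begin{proposition}\label{prop:counter}
Let $d=1$, $m\ge2$ and $K>0$, and let $q\ge m$ be a sufficiently large prime. There are $N=3q^2$ measures as in Theorem \ref{thm:main}, with $\nu=1$ and $\rank D=3$, and a symmetric $N\times N$ matrix $\bar E$ with zero diagonal, such that
\[
\|\bar E\|\le\sigma_3(D)/3,\qquad\|Y^\dagger\|\|\bar E\|^{1/2}\le1/\sqrt2,
\]
and the following holds for $E=\bar E(:,I)$. With probability at least $1-3^{1-m}-m^2/q$, the matrix $A_\obs$ has rank at most $3$, and the core $U=A_\obs$ gives $\min_Q\|Z-QY\|>K$. The measures and the required size of $q$ do not depend on $K$.
\end{proposition}

\begin{proof}
Index the measures by $(c,p)\in\{-1,0,1\}\times\mathbb F_q^2$, and let $\mu_{(c,p)}$ be the Dirac mass at $c$. Then $D=D_0\otimes J_{q^2}$, where $J_k$ is the $k\times k$ all-ones matrix and $D_0=((c-c')^2)_{c,c'}$ is invertible. Thus $\nu=1$, $\sigma_3(D)=q^2\sigma_3(D_0)$ and $\|Y^\dagger\|^{-2}=2q^2$.

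We approximate $D$ by a sparse matrix, using an affine form of the polarity graph \cite{ers}. Call $(a,b),(a',b')\in\mathbb F_q^2$ neighbors if $b+b'=aa'$, and let $\Gamma$ be the adjacency matrix, loops included. Every point has $q$ neighbors. Two distinct points have one common neighbor if $a\ne a'$, and none otherwise. So $\Gamma^2=q\,\Id+J_{q^2}-\Id_q\otimes J_q$, and $\Gamma$ has norm at most $\sqrt q$ on $\mathbf1^\perp$. This gives $\|q\Gamma-J_{q^2}\|\le q^{3/2}$. For $0<\eta\le q^{-1/2}$, define $\bar E$ by
\[
D+\bar E=T+\eta D,\qquad T=D_0\otimes q\Gamma .
\]
Then $\|\bar E\|\le2\|D_0\|q^{3/2}$, so both noise conditions hold for large $q$.

Call $I$ \emph{typical} if its points $p$ are distinct and pairwise nonadjacent and its labels $c$ are not all equal. A given pair of draws violates the first requirement with probability at most $(3q+2)/(3q^2-1)\le2/q$. Hence $I$ is typical with probability at least $1-m^2/q-3^{1-m}$. For typical $I$ we have $T(I,I)=0$, so $A_\obs=\eta A\ne0$ has rank at most $3$. As $\eta\to0$,
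\[
C_\obs A_\obs^\dagger C_\obs^\top=\eta^{-1}M+\mathcal O(1),\qquad M=T(:,I)\,A^\dagger\,T(:,I)^\top .
\]

Since $A$ is nonzero with zero diagonal, $A^\dagger$ is not diagonal. Choose $s\ne t$ in $I$ with $(A^\dagger)_{st}\ne0$. Because $q\ge m$, each sampled point has a neighbor that it shares with no other sampled point. So $T(:,I)$ has rows $i$ and $j$ that are positive multiples of $e_s^\top$ and $e_t^\top$, and then $M_{ij}\ne0$. Row $s$ of $T(:,I)$ vanishes, so $i,j,s$ are distinct and row $s$ of $M$ vanishes too.

Let $M^\circ$ be $M$ with its diagonal set to zero. The two vectors $x=(e_i-e_s)\pm(e_j-e_s)$ satisfy $Hx=x$ and $x^\top M^\circ x=\pm2M_{ij}$. Hence $-\frac12HM^\circ H$ has a positive eigenvalue, and $\|Z\|^2\ge\lambda_{\max}(B)\to\infty$ as $\eta\to0$. The matrix $Y$ is fixed and there are finitely many sets $I$, so one small $\eta$ works for all typical $I$.
\end{proof}

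With $\delta=\frac12$ and $\lambda=12$, the statement in \cite{rana} for $U=A_\obs$ would bound the error in this example independently of $K$, with probability at least $\frac12$, once $m$ exceeds an absolute constant. Taking $m$, then $q$, then $K$ large contradicts it. Since $\rank A_\obs\le d+2$ here, truncating the core to rank $d+2$ does not help.

\section{Conclusion}
We proved the stability of MDS under Nystr\"{o}m completion by three elementary steps. The bound of \cite{rana} holds without truncation when the inverted block is exact. When that block is noisy, the bound fails for the untruncated method and holds after a thresholding step computed from the observed columns. Our sampling estimate is weaker than the matrix Chernoff inequality, which gives $\sigma_r(V_I)^2$ of order $m/N$, but the theorem needs only order $(d+2)/N$. We have not optimized the constants.

\end{document}
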